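# A Conditional Log-Squared Approximation Threshold for Individual Covering Chance Constraints under Finite Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Reliability is often modeled by requiring each of $m$ random covering inequalities to hold with its own prescribed probability. We study such problems with $n$ continuous nonnegative variables and finitely distributed nonnegative data. Let $\Psi=\frac12\ln^2m$ if $m\le n$, and $\Psi=\ln m\ln n-\frac12\ln^2n$ otherwise. Suppose that $m$ is a fixed power of $n$ and that $n$ is large. For every fixed $\delta>0$, we give a randomized polynomial time algorithm that respects all risk levels and has approximation ratio $(1+\delta)\Psi$. We prove that the ratio $(1-\delta)\Psi$ is unattainable unless NP has randomized algorithms running in time $\ell^{O(\log\log\ell)}$ on inputs of length $\ell$. Without any complexity assumption, $\Psi$ is also asymptotically the worst-case gap of the relaxation that convexifies each chance constraint exactly under an objective cutoff. Finally, under the same complexity assumption, covering with one first-order stochastic dominance constraint on $N$ scenarios has approximation threshold $\frac12\ln^2N$.

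## 1 Introduction

We study covering problems with individual chance constraints,

$$v^*=\min_{x\in\mathbb R^n_+}\Big\{c^\top x:\ \mathbb P\{(\tilde a^r)^\top x\ge\tilde b^r\}\ge1-\epsilon_r\quad\forall r\in[m]\Big\},\tag{1}$$

where $(\tilde a^r,\tilde b^r)$ is the random data of the $r$-th inequality and $\epsilon_r\in(0,1)$ is its risk level. Attaching a probability to each row is the original form of chance constrained programming [5]. We assume that

- (a) each $(\tilde a^r,\tilde b^r)$ has finitely many scenarios, which are listed with their probabilities, and $N$ is the total length of the $m$ lists,
- (b) all data are rational and nonnegative, and $c>0$, and
- (c) the problem is feasible.

The coefficients of a row may depend on each other in any way. Deterministic covering rows are a special case, but upper bounds on the variables are not allowed.

Problem (1) is NP-hard already for $m=1$ [17]. For equiprobable scenarios, Ahmed and Xie [2] show that scaling a solution of the linear programming relaxation gives a feasible solution within a factor $\epsilon N+1$ of the optimum. Jiang and Xie [15] prove a guarantee of the same order for the ALSO-X method. If the risk level may be multiplied by $\sigma>1$, the factor improves to $\sigma/(\sigma-1)$ [2, 18]. The scaling argument applies to (1) one constraint at a time. In the other direction, (1) contains set cover, so a factor $\ln m$ is unavoidable under the hypothesis of [8]. Ahmed and Xie ask whether stronger relaxations lead to better approximation ratios, and show that the convex hull of the mixing substructure does not help their algorithm.

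In this paper we determine, for problem (1), both what strong relaxations of the individual constraints can achieve and what any efficient algorithm can achieve. Both answers are given by

$$\Psi(m,n)=\int_1^n\ln_+\!\Big(\frac ms\Big)\frac{ds}s=\begin{cases}\frac12\ln^2m&\text{if }m\le n,\\[2pt] \ln m\ln n-\frac12\ln^2n&\text{if }m\ge n.\end{cases}$$

Theorem 1 gives a randomized polynomial time algorithm with ratio $(1+\delta)\Psi(m,n)+O_\delta(\ln(2mn))$ and no violation of the risk levels. Our main result, Theorem 3, is the matching lower bound $(1-\delta)\Psi(m,n)$ for $m=\lceil n^\alpha\rceil$ and every fixed rational $\alpha>0$. It requires the hypothesis

$$\mathrm{NP}\not\subseteq\mathrm{BPTIME}\big(\ell^{O(\log\log\ell)}\big),\tag{H}$$

which is the randomized version of the hypothesis in [8]. In the same range of $m$, Theorem 4 shows unconditionally that exact convexification of each constraint under an objective cutoff has worst-case gap $(1+o(1))\Psi(m,n)$. Theorem 5 gives the threshold $\frac12\ln^2N$, under (H), for covering with one first-order stochastic dominance constraint. A nearly log-squared lower bound is known for the group Steiner tree problem [10], and as in that work, ours adds up set cover losses over many levels. Here the losses can be summed with the exact leading constant.

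Several tools come from earlier work. The objective cutoff is suggested by the second nonanticipative dual of [1]. Separating well covered from poorly covered elements, applying knapsack cover inequalities [4] to the latter, and rounding with alterations are known techniques for multiple partial covering constraints [3, 6]. The lower bound starts from the verifier of Håstad and Khot [12] and amplifies it as in the hardness proofs for maximum clique [11, 19]. It also uses a form of direct product decoding [13, 14], which we prove.

**Notation:** We write $[n]=\{1,\dots,n\}$, $(y)_+=\max\{y,0\}$ and $\ln_+y=(\ln y)_+$. The all-ones vector is $\mathbf e$, the $j$-th unit vector is $\mathbf e^j$, and $\|x\|$ is the $\ell_1$ norm. For a set $S$ of scenarios, $p(S)$ is the sum of their probabilities. Throughout, $\theta\in(0,1/20]$ is a fixed rational accuracy parameter.

## 2 Relaxations

### 2.1 The hull relaxation

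Let $X_r$ be the set of $x\in\mathbb R^n_+$ that satisfy the $r$-th chance constraint, and define

$$v^H=\inf\Big\{v>0:\ \bigcap_{r\in[m]}\operatorname{conv}\big(X_r\cap\{x:c^\top x\le v\}\big)\ne\emptyset\Big\}.$$

Clearly $v^H\le v^*$. This bound dominates every bound obtained from inequalities that are valid for one chance constraint at a time, including the mixing inequalities and quantile closures reviewed in [2]. Our algorithm does not compute $v^H$. It uses one explicit family of such inequalities.

### 2.2 Spike inequalities

Fix a trial value $v>0$ and rescale the variables so that $c^\top x/v=\|x\|$. Let $\Delta=\{x\ge0:\|x\|\le1\}$. Scenarios with right-hand side zero always hold, so we delete them and reduce the required probability accordingly. After scaling the other scenarios, constraint $r$ reads

$$p\big(\{i\in I_r:(a^i)^\top x\ge1\}\big)\ge\pi_r,$$

where the index sets $I_r$ are disjoint.

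Let $\kappa=\min\{n,N\}$. Call scenario $i$ *cheap* if $a^i_j>\kappa$ for some $j$. Setting at most $\kappa$ coordinates to $1/\kappa$ gives a vector $x^0\in\Delta$ that satisfies all cheap scenarios.

For each $j$, let $s_1<s_2<\cdots$ be the distinct coefficients $a^i_j$ lying in $(\theta,\kappa]$, and let $s_0=\theta$. We call $u=(j,s_l)$, with $l\ge1$, a *spike* with coordinate $j_u=j$ and level $s_u=s_l$. Buying it means adding $\mathbf e^j/s_u$ to the solution. This costs $1/s_u$ and satisfies all scenarios in $C_u=\{i:a^i_j\ge s_u\}$. A point $x\in\Delta$ gives the spike the mass $\mu_u=(s_l-s_{l-1})x_j$, which is linear in $x$.

If scenario $i$ is not cheap, then telescoping gives $\sum_{u:i\in C_u}\mu_u=\sum_j(a^i_j-\theta)_+x_j$. Hence

$$(a^i)^\top x-\theta\le\sum_{u:i\in C_u}\mu_u\le(a^i)^\top x.\tag2$$

Also, every nonnegative nonincreasing function $\varphi$ satisfies

$$\sum_u\mu_u\varphi(s_u)\le\int_\theta^\kappa\varphi(s)\,ds.\tag3$$

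**Lemma 1** *Let $L\subseteq I_r$ contain no cheap scenario, and suppose that $D=\pi_r-p(I_r\setminus L)>0$. Put $w_u=\min\{1,p(L\cap C_u)/D\}$. Then the following inequality is valid for $\operatorname{conv}(X_r\cap\Delta)$:*

$$\sum_uw_u\mu_u\ge1-\theta.\tag4$$

*Proof:* By linearity it suffices to consider $x\in X_r\cap\Delta$. The set $R$ of scenarios in $L$ that $x$ satisfies has $p(R)\ge D$. Thus $w_u\ge p(R\cap C_u)/p(R)$, and (2) gives

$$\sum_uw_u\mu_u\ge\frac1{p(R)}\sum_{i\in R}p_i\sum_{u:i\in C_u}\mu_u\ge1-\theta.\qquad\square$$

Given $x\in\Delta$, let $L_r$ consist of the scenarios $i\in I_r$ that are not cheap and have $(a^i)^\top x<\theta$. The vector $x^0+x/\theta$ satisfies every scenario in $I_r\setminus L_r$. Call constraint $r$ *open* if $D_r=\pi_r-p(I_r\setminus L_r)>0$. Call $x$ *admissible* if, for every open $r$, it satisfies (4) for $L=L_r$ with the right-hand side weakened to $1-2\theta$.

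**Lemma 2** *If $v\ge v^*$, an admissible point can be found in polynomial time.*

*Proof:* Let $x^*\in\Delta$ be feasible to (1). The set $(1-\theta)x^*+\theta\Delta$ lies in $\Delta$ and has volume $\theta^n/n!$. Its points satisfy all the weakened inequalities, because the coefficients are nonnegative and $(1-\theta)^2\ge1-2\theta$. Any point that is outside $\Delta$ or is not admissible is separated from this set by an explicit inequality of polynomial encoding length. The ellipsoid method [9] therefore reaches an admissible point in polynomially many steps. $\square$

## 3 Approximation

### 3.1 The algorithm

A unit budget buys $s$ spikes of level $s$. We can therefore afford to miss about $s$ of the constraints that such spikes can repair. This suggests oversampling level $s$ by a factor $\ln(m/s)$, which leads to the integral defining $\Psi$. Accordingly, let

$$\zeta=\frac1{\ln(4m/\theta)},\qquad\lambda(s)=\frac4\theta+\frac1{1-8\theta}\ln_+\frac m{\zeta s}.$$

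Fix an admissible $x$ and an open constraint $r$. For a set $S$ of spikes, write $C_S=\bigcup_{u\in S}C_u$ and

$$f_r(S)=\frac{p(L_r\cap C_S)}{D_r},\qquad w^r_u(S)=\min\Big\{1,\frac{p((L_r\cap C_u)\setminus C_S)}{D_r}\Big\},\qquad w^r_u=w^r_u(\emptyset).$$

The *weight* of a set $U$ of spikes is $\sum_{u\in U}w^r_u\mu_u$. A spike is *small* for $r$ if $w^r_u\le\zeta$, and *large* otherwise.

Constraint $r$ is of *type I* if its small spikes have weight at least $2\theta$. Otherwise it is of *type II*, and its large spikes have weight at least $1-4\theta$. In that case, let $\bar s_r$ be the highest level such that the large spikes with $s_u\ge\bar s_r$ have weight at least $2\theta$.

**Algorithm 1: Sample-and-Repair**

1. **input:** an admissible point $x$.
2. Include each spike $u$ in $S$ independently, with probability $\min\{1,\lambda(s_u)\mu_u\}$.
3. For each type II constraint $r$, while $f_r(S)<1$, add a spike $u$ with $s_u\ge\bar s_r$ and $w^r_u(S)>\zeta/2$.
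4. **output:** $\bar x=x^0+x/\theta+\sum_{u\in S}\mathbf e^{j_u}/s_u$.

The output is feasible whenever $f_r(S)\ge1$ for all open $r$. In an implementation, $1/\zeta$ and $\lambda$ are rounded up to rationals, which does not affect the bounds below.

### 3.2 Analysis

If $f_r(S)<1$, then (2) and the definition of $L_r$ give

$$\sum_u\mu_u\big(w^r_u-w^r_u(S)\big)\le\frac1{D_r}\sum_{i\in L_r\cap C_S}p_i\sum_{u:i\in C_u}\mu_u\le\theta f_r(S)\le\theta.\tag5$$

Every term on the left is nonnegative, so the bound also holds for partial sums.

**Lemma 3** *Let $U$ have weight at least $g+\theta$ for constraint $r$. Suppose that $w^r_u\le\bar w$ and $\lambda(s_u)\ge\bar\lambda$ for all $u\in U$. Then for every $\beta>0$, the set drawn in Step 2 satisfies*

$$\mathbb P\{f_r(S)<1\}\le\exp\Big(\frac{\beta-\bar\lambda g(1-e^{-\beta})}{\bar w}\Big).$$

*Proof:* Give each $u\in U$ an independent Poisson clock of rate $\mu_u$, and let $S_z$ contain the spikes whose clocks have rung by time $z$. We can couple the samples so that $S_{\bar\lambda}\subseteq S$.

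Let $\phi(S')=e^{-\beta f_r(S')/\bar w}$ if $f_r(S')<1$, and $\phi(S')=0$ otherwise. By convexity, adding $u\in U$ to $S'$ multiplies $\phi$ by at most

$$e^{-\beta w^r_u(S')/\bar w}\le1-(1-e^{-\beta})\,w^r_u(S')/\bar w.$$

When $\phi(S')>0$, inequality (5) gives $\sum_{u\in U}\mu_uw^r_u(S')\ge g$. Hence

$$\frac d{dz}\mathbb E\,\phi(S_z)\le-\frac{g(1-e^{-\beta})}{\bar w}\,\mathbb E\,\phi(S_z).$$

The claim follows because $\phi(\emptyset)=1$, and $\phi(S')\ge e^{-\beta/\bar w}$ whenever $f_r(S')<1$. $\square$

**Proposition 1** *With probability at least $\theta/4$, Algorithm 1 returns a feasible $\bar x$ with*

$$\|\bar x\|\le(1+O(\theta))\,\Psi(m,\kappa)+O_\theta(\ln(2m\kappa)).$$

*Proof:* For a type I constraint, apply Lemma 3 to the small spikes, with $g=\theta$, $\bar w=\zeta$, $\bar\lambda=4/\theta$ and $\beta=1$. The failure probability is at most $e^{-1/\zeta}=\theta/(4m)$. Thus all type I constraints hold with probability at least $1-\theta/4$.

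Now let $r$ be of type II. The large spikes with $s_u>\bar s_r$ have weight less than $2\theta$, so those with $s_u\le\bar s_r$ have weight at least $1-6\theta$. Apply Lemma 3 to the latter, with $g=1-7\theta$, $\bar w=1$, $\bar\lambda=\lambda(\bar s_r)$ and $\beta=\ln(1/\theta)$. The probability that $r$ needs repair is at most

$$\theta^{-1}e^{-(1-8\theta)\lambda(\bar s_r)}\le\frac{\zeta\bar s_r}{\theta m}.$$

Let $U$ be the set of large spikes with $s_u\ge\bar s_r$. Its weight is at least $2\theta$. While $f_r(S)<1$, inequality (5) therefore gives

$$\sum_{u\in U}\mu_uw^r_u(S)\ge\frac12\sum_{u\in U}\mu_uw^r_u.$$

Some $u\in U$ then has $w^r_u(S)\ge w^r_u/2>\zeta/2$. So Step 3 is well defined and buys at most $3/\zeta$ spikes for $r$, each costing at most $1/\bar s_r$. The expected cost of all repairs is at most $3/\theta$.

By (3), we obtain $\mathbb E\|\bar x\|\le1+4/\theta+\int_\theta^\kappa\lambda(s)\,ds/s$. Splitting the integral at $s=1$ gives

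$$\mathbb E\|\bar x\|\le\frac{\Psi(m/\zeta,\kappa)}{1-8\theta}+O_\theta(\ln(2m\kappa)).$$

Moreover,

$$\Psi(m/\zeta,\kappa)\le\Psi(m,\kappa)+\ln(1/\zeta)\ln\min\{\kappa,m/\zeta\}\le(1+2\theta)\Psi(m,\kappa)+O_\theta(\ln(2m)).$$

The last step uses $\ln(1/\zeta)\le\theta\ln m+O_\theta(1)$, $\ln^2(1/\zeta)=O_\theta(\ln(2m))$ and $\ln m\ln\min\{m,\kappa\}\le2\Psi(m,\kappa)$.

By Markov's inequality, $\|\bar x\|\le(1+\theta)\mathbb E\|\bar x\|$ with probability at least $\theta/2$. Subtracting the type I failure probability completes the proof. $\square$

**Theorem 1** *For every fixed $\delta>0$, there is a randomized polynomial time algorithm that, given (1) under assumptions (a)–(c), returns with probability at least $1/2$ a feasible solution of cost at most*

$$\big[(1+\delta)\Psi(m,\kappa)+O_\delta(\ln(2m\kappa))\big]\,v^*,\qquad\kappa=\min\{n,N\}.$$

*Proof:* If $x=0$ is not feasible, then $v^*$ lies between two computable positive numbers of polynomial encoding length. Try as $v$ all powers of $1+\theta$ spanning this range. For each, run the method of Lemma 2, and if it finds an admissible point, run Algorithm 1 independently $\lceil4/\theta\rceil$ times. Return the cheapest feasible output. Some trial value lies in $[v^*,(1+\theta)v^*]$, so Proposition 1 gives the claim when $\theta$ is small enough. $\square$

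## 4 Inapproximability

We construct instances with constraints at many scales $t$. If a given formula is satisfiable, one evenly spread solution of cost about one serves all scales. If it is not, evenly spread solutions are useless, and scale $t$ forces about $t^{-1}\ln(tm)$ groups of variables to have mass about $t$ or more. Integrating over $t$ gives $\Psi$.

### 4.1 Labeling systems

Let $M$ be a large integer, $\Gamma=\lceil\ln M\rceil^3$ and $\eta=\Gamma^{-5}$. Asymptotic notation in this section refers to $M\to\infty$ with $\theta$ fixed. A *labeling system* of size $M$ consists of

- disjoint label sets $\Omega_k$ for the *positions* $k\in[M]$, whose union $\Omega$ has at most $M^{1+\theta}$ elements,
- a set $Q$ of at most $M^\theta$ *questions*, with a distribution $P_k$ on $Q$ for each position, and
- an *answer* $\omega(q)\in[B]$ for every $\omega\in\Omega_k$ and every $q$ with $P_k(q)>0$, where $2\le B\le(\ln M)^{O(1)}$.

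The *agreement* of a label $\omega\in\Omega_k$ with a map $G:Q\to[B]$ is $P_k\{q:\omega(q)=G(q)\}$. The system is *complete* if, for some $G$, every position has a label of agreement one. It is *sound* if, for every $G$, at most $M^\theta$ positions have a label of agreement at least $\eta$.

Let $\bar P=\frac1M\sum_kP_k$ and $Q'=\{q:\bar P(q)\ge M^{-2\theta}\}$, so that $\bar P(Q')\ge1-M^{-\theta}$. For $q\in Q'$, put $\rho_k(q)=P_k(q)/\bar P(q)$. Then $\rho_k(q)\le M^{2\theta}$ and $\sum_k\rho_k(q)=M$. If $q$ is drawn from $\bar P$ conditioned on $Q'$, every nonnegative function $\varphi$ satisfies

$$\mathbb E[\rho_k(q)\varphi(q)]\le(1+o(1))\sum_qP_k(q)\varphi(q).\tag6$$

### 4.2 From labeling systems to chance constraints

Introduce a variable $x_\omega\ge0$ of unit cost for each label. Write

$$x(k)=\sum_{\omega\in\Omega_k}x_\omega,\qquad x(k,q,b)=\sum_{\omega\in\Omega_k:\ \omega(q)=b}x_\omega,$$

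where the second sum is zero if $P_k(q)=0$. Let $\mathcal T$ be the set of integer powers of $1+\theta$ in $[M^{-1+\theta},M^{-3\theta}]$.

A random *test at scale* $t\in\mathcal T$ is generated as follows. Draw $q$ from $\bar P$ conditioned on $Q'$. Then form $T\subseteq[M]$ by including each $k$ independently with probability $t\rho_k(q)$, which is at most $M^{-\theta}$. A vector $x$ *passes* the test if

$$\sum_{k\in T}x(k,q,b)\ge t\quad\text{for at least one }b\in[B].\tag7$$

It *nearly passes* if (7) holds with $(1-\theta)t$ in place of $t$.

For any fixed $\epsilon\in(0,1)$, a test is an individual chance constraint with risk level $\epsilon$. Indeed, take $N_0=\lceil(B-1)/\epsilon\rceil\ge B$ equiprobable scenarios. Let $B$ of them be the inequalities in (7), and give the others right-hand side zero. Since $\lfloor\epsilon N_0\rfloor=B-1$, the chance constraint is equivalent to (7).

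Fix a rational $\alpha>0$ and let $\bar\alpha=\max\{1,\alpha\}$. Our instance has $J=\lceil M^{\bar\alpha}\rceil$ independent tests at each scale. Choose an integer $n\ge M^{(1+\theta)\bar\alpha/\alpha}$ that is within a factor two of this bound. Add unused variables and repeat constraints to obtain exactly $n$ variables and $m=\lceil n^\alpha\rceil$ constraints. Then

$$\Psi(m,n)=(1+o(1))(1+\theta)^2\big(\bar\alpha-\tfrac12\big)\ln^2M.\tag8$$

**Lemma 4** *Suppose that the system is sound. Fix $t\in\mathcal T$ and $x\ge0$ with $\|x\|\le2\Gamma$, and let $\nu$ be the number of positions with $x(k)>(1-2\theta)t$. Then $x$ fails to nearly pass a random test at scale $t$ with probability at least $\frac\theta4e^{-(1+3\theta)t\nu}$.*

*Proof:* Call those $\nu$ positions heavy and the others light. For $q\in Q'$, let

$$\Lambda(q)=t\sum_{k\text{ heavy}}\rho_k(q),\qquad y(q,b)=\sum_{k\text{ light}}\rho_k(q)\,x(k,q,b).$$

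By (6), $\mathbb E\Lambda(q)\le(1+o(1))t\nu$ and $\mathbb E\sum_by(q,b)\le3\Gamma$.

Choose $G$ so that $G(q)$ maximizes $y(q,\cdot)$ for $q\in Q'$. By soundness, the labels at light positions whose agreement with $G$ is at least $\eta$ have total mass at most $M^\theta t\le M^{-2\theta}$. Thus (6) gives

$$\mathbb E\max_by(q,b)\le(1+o(1))(2\Gamma\eta+M^{-2\theta})\le3\Gamma^{-4}.$$

By Markov's inequality, the three bounds

$$\Lambda(q)\le(1+2\theta)t\nu,\qquad\sum_by(q,b)\le\Gamma^2,\qquad\max_by(q,b)\le\Gamma^{-3}$$

hold together with probability at least $1-(1+2\theta)^{-1}-o(1)\ge\theta/2$. Fix such a $q$.

The set $T$ contains no heavy position with probability

$$\prod_{k\text{ heavy}}(1-t\rho_k(q))\ge\exp\Big(-\frac{\Lambda(q)}{1-M^{-\theta}}\Big)\ge e^{-(1+3\theta)t\nu}.$$

For the light positions, let

$$Z=\sum_b\ \sum_{\substack{k,k'\in T\text{ light}\\k\ne k'}}x(k,q,b)\,x(k',q,b),$$

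where the inner sum is over ordered pairs. Then $\mathbb E[Z\mid q]\le t^2\sum_by(q,b)^2\le t^2/\Gamma$. If the light positions in $T$ contribute $W\ge(1-\theta)t$ to some answer $b$, then

$$Z\ge W\big(W-(1-2\theta)t\big)\ge\theta(1-\theta)t^2.$$

This has conditional probability $o(1)$, in particular at most $1/2$. Given $q$, the heavy and the light positions are sampled independently, and the lemma follows. $\square$

**Proposition 2** *With probability $1-o(1)$ over the tests, the following hold.*

- *(i) If the system is complete, then the instance has a feasible solution of cost $1+\theta$.*
- *(ii) If the system is sound, then every feasible solution costs at least $(1-16\theta)\Psi(m,n)$.*

*Proof:* (i) Given $q$, the mean of $|T|$ is $tM\ge M^\theta$. By Chernoff's bound, with probability $1-o(1)$ every test has $|T|\ge tM/(1+\theta)$. At each position, put mass $(1+\theta)/M$ on a label of agreement one with $G$. Then (7) holds with $b=G(q)$.

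(ii) Fix $t\in\mathcal T$ and let $g=t/\Gamma$. Let $\mathcal N$ be the set of vectors in $(g\mathbb Z_+)^\Omega$ of norm at most $2\Gamma$. Then

$$\ln|\mathcal N|\le(2\Gamma/g)\ln(|\Omega|+1)\le\Gamma^3/t.$$

Suppose that a vector fails to nearly pass a random test with probability at least $2\Gamma^3/(tJ)$. It then nearly passes all $J$ tests with probability at most $e^{-2\Gamma^3/t}$. Take a union bound over $\mathcal N$ and over all scales, and apply Lemma 4. With probability $1-o(1)$, every $x'\in\mathcal N$ that nearly passes all tests at scale $t$ satisfies

$$(1+3\theta)\,t\,\big|\{k:x'(k)>(1-2\theta)t\}\big|\ge\ln(tJ)-O(\ln\ln M).\tag9$$

Fix tests with this property, and let $x$ be feasible. Since $\Gamma>\Psi(m,n)$, we may assume that $\|x\|\le\Gamma$. Round each coordinate of $x$, independently and without bias, to an adjacent multiple of $g$. By Bernstein's inequality, a sum of coordinates with value $W$ changes by more than $\theta\max\{t,W\}$ with probability at most $2e^{-\theta^2\Gamma/3}$.

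Apply this to $\|x\|$, to the $M$ sums $x(k)$, and to one satisfied inequality in each of the $J$ tests at scale $t$. Since $\Gamma\ge\ln^3M$, some rounding $x'$ keeps all these changes within the stated bound. This $x'$ lies in $\mathcal N$ and nearly passes all tests at scale $t$. Moreover, $x'(k)>(1-2\theta)t$ implies $x(k)\ge(1-3\theta)t$. So (9) shows that $\nu_t=|\{k:x(k)\ge(1-3\theta)t\}|$ satisfies

$$(1+3\theta)\,t\nu_t\ge\ln(tJ)-O(\ln\ln M)\qquad\forall t\in\mathcal T.$$

For each $k$, the scales with $(1-3\theta)t\le x(k)$ form a geometric sequence with sum at most $\frac{1+\theta}{\theta(1-3\theta)}x(k)$. Summing over $k$ gives

$$\|x\|\ge\frac{1-3\theta}{1+\theta}\,\theta\sum_{t\in\mathcal T}t\nu_t.$$

The numbers $\ln t$ are equally spaced, with spacing $\ln(1+\theta)\le\theta$. Therefore

$$\theta\sum_{t\in\mathcal T}\ln(tJ)\ge\int_{-(1-\theta)\ln M}^{-3\theta\ln M}(z+\bar\alpha\ln M)\,dz-O(\ln M)=(1-4\theta)\big(\bar\alpha-\tfrac12-\theta\big)\ln^2M-O(\ln M).$$

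Combining these bounds with (8) and $\bar\alpha\ge1$, we obtain

$$\frac{\|x\|}{\Psi(m,n)}\ge\frac{(1-3\theta)(1-4\theta)(1-2\theta)}{(1+\theta)^3(1+3\theta)}-o(1)\ge1-16\theta.\qquad\square$$

### 4.3 Hard labeling systems

We use the following verifier. It checks $K^2$ of the bits it reads against functions of the other $4K$ bits.

**Theorem 2** [12] *For every fixed integer $K\ge1$, 3SAT has a polynomial time verifier that uses $O(\log\ell)$ random bits on formulas of length $\ell$ and nonadaptively reads $4K+K^2$ bits of a proof. For each random string, it accepts at most $2^{4K}$ patterns of these bits. A satisfiable formula has a proof that is always accepted. For an unsatisfiable formula, every proof is accepted with probability at most $2^{1-K^2}$.*

Our questions will be short tuples of proof locations. The next lemma turns a map that answers such tuples into a short list of proofs. Voting with exponential weights goes back to [14], and decoding with short advice is developed in [13]. We need one list that works for all distributions.

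**Lemma 5** *Let $Y$ be a finite set and $G:Y^h\to\{0,1\}^h$. There is a family $\mathcal F$ of at most $h(2|Y|)^{2h}$ maps $F:Y\to\{0,1\}$ with the following property. Let $P$ be any distribution on $Y\times\{0,1\}$ such that independent samples $(y_i,b_i)$ satisfy $G(y_1,\dots,y_h)=(b_1,\dots,b_h)$ with probability at least $\eta$. Then some $F\in\mathcal F$ has*

$$P\{(y,b):F(y)\ne b\}\le\frac{7\ln(1/\eta)}h.$$

*Proof:* For a tuple $z=((y_i,b_i))_{i\in[h]}$, let $\operatorname{err}(z)$ count the indices $i$ with $G(y_1,\dots,y_h)_i\ne b_i$. A *pool* $Z$ is an $h\times2$ array with entries in $Y\times\{0,1\}$. A vector $j\in\{1,2\}^h$ selects one entry in each row, giving a tuple $Z_j$. Let

$$W(Z)=\sum_je^{-\operatorname{err}(Z_j)}.$$

A pool with one blank entry defines a map $F$: let $F(y)$ be the bit $b$ for which filling the blank with $(y,b)$ maximizes $W$, with ties broken toward zero. Let $\mathcal F$ be the family of these maps. It has at most $2h(2|Y|)^{2h-1}\le h(2|Y|)^{2h}$ members.

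Under the *reference law*, the entries of $Z$ are independent samples from $P$, and $j$ is independent and uniform. The *tilted law*, with expectation $\mathbb E'$, has density $e^{-\operatorname{err}(Z_j)}/\gamma$ with respect to it. The normalizing constant satisfies $\gamma\ge\eta$. If $H\ge0$ is the relative entropy of the tilted law, then

$$H+\mathbb E'\operatorname{err}(Z_j)=\ln(1/\gamma)\le\ln(1/\eta).\tag{10}$$

Call an entry of $Z$ *unstable* if flipping its bit does not decrease $W$. Let $U_1$ and $U_0$ be the numbers of selected and unselected unstable entries.

Fix $Z$ and an unstable entry. Among the terms of $W$ that select it, let $A$ be the sum of those in which $G$ gets its bit right, and $A'$ the sum of the others. Instability means $A/e+eA'\ge A+A'$, that is, $A'\ge A/e$. Under the tilted law, given $Z$ and given that this entry is selected, it is thus an error with probability at least $1/(1+e)>1/4$. Hence

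$$\mathbb E'U_1\le4\,\mathbb E'\operatorname{err}(Z_j).$$

Under the reference law, given $Z$, the mean of $(3/2)^{U_0}2^{-U_1}$ is at most one. Indeed, a row with zero, one or two unstable entries contributes the factor $1$, $1$ or $3/4$. A change of measure and Jensen's inequality give

$$\ln(3/2)\,\mathbb E'U_0-\ln2\;\mathbb E'U_1\le H.$$

Together with (10), this yields $\mathbb E'U_0\le\frac{4\ln2}{\ln(3/2)}\ln(1/\eta)\le7\ln(1/\eta)$.

So in some row, the unselected entry is unstable with tilted probability at most $7\ln(1/\eta)/h$. Under the tilted law, this entry has distribution $P$ and is independent of $j$ and of the other entries. Fix $j$ and the other entries so that the bound still holds, and let $F$ be the resulting member of $\mathcal F$. If $F(y)\ne b$, then the entry $(y,b)$ is unstable, which proves the lemma. $\square$

**Proposition 3** *A 3SAT formula of length $\ell$ can be converted, in randomized time $\ell^{O(\log\log\ell)}$, into a labeling system of size $M=\ell^{\Theta(\log\log\ell)}$. If the formula is satisfiable, the system is complete. Otherwise it is sound with probability $1-o(1)$.*

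*Proof:* Apply Theorem 2 with $K=\lceil17/\theta\rceil$, and let $K'=4K+K^2$. Let $Y$ be the set of proof locations, padded so that $\ell\le|Y|\le\ell^{O(1)}$. For an integer constant $C$, set

$$M=\ell^{C\lceil\ln\ln\ell\rceil},\qquad d=\Big\lceil\frac{4\log_2M}{K^2}\Big\rceil,\qquad h=\lceil15K'\ln(1/\eta)\rceil.$$

For every fixed $C$ we have $h=(225K'+o(1))\ln\ln\ell$. We can therefore choose $C$ so that $h(2|Y|)^{2h}|Y|\le M^\theta$ for large $\ell$.

Give each position $d$ independent random strings of the verifier. Together they make $dK'$ queries. A label is an assignment of bits to the queried locations under which the verifier accepts all $d$ strings. A position has at most $2^{4Kd}\le2^{4K}M^{16/K}\le M^\theta$ labels.

Let $Q=Y^h$. Under $P_k$, the $h$ locations are chosen independently and uniformly from the $dK'$ queries of position $k$, counted with multiplicity. A label answers with its bits at these locations. Thus $|Q|\le M^\theta$ and $B=2^h=(\ln M)^{O(1)}$. If the formula is satisfiable, the restrictions of a correct proof show that the system is complete.

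Suppose that the formula is unsatisfiable. Say that a proof $F:Y\to\{0,1\}$ *wins* a position if it is accepted on at least half of the $d$ strings. A fixed $F$ wins a given position with probability at most

$$2^d\,2^{(1-K^2)d/2}\le2^{-dK^2/4}\le1/M.$$

It therefore wins $|Y|$ or more positions with probability at most $1/|Y|!$. There are $2^{|Y|}$ proofs, so with probability $1-o(1)$ every proof wins fewer than $|Y|$ positions.

Assume this, fix any $G$, and take $\mathcal F$ from Lemma 5. Let $\omega\in\Omega_k$ have agreement at least $\eta$ with $G$. Apply the lemma to the distribution of a random query of position $k$, paired with the bit that $\omega$ gives it. Since $7\ln(1/\eta)/h<1/(2K')$, some $F\in\mathcal F$ differs from $\omega$ on fewer than $d/2$ of the $dK'$ queries. This $F$ wins $k$. Hence at most $|\mathcal F||Y|\le M^\theta$ positions have such a label. $\square$

**Theorem 3** *Assume (H), and fix rationals $\alpha>0$ and $\epsilon,\delta\in(0,1)$. No randomized polynomial time algorithm finds, with probability at least $1/2$, a feasible solution of cost at most $(1-\delta)\Psi(m,n)v^*$ for all instances of (1) with $m=\lceil n^\alpha\rceil$ and $n$ large. This holds even if $c=\mathbf e$, all risk levels equal $\epsilon$, all left-hand side coefficients are zero or one, and each constraint has $(\ln n)^{O(1)}$ equiprobable scenarios.*

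*Proof:* Choose $\theta$ so that $(1-\delta)(1+\theta)<1-16\theta$. Given a formula, build the labeling system of Proposition 3 and then the instance of Section 4.2. This instance has the stated form, and its size is $M^{O(1)}=\ell^{O(\log\log\ell)}$.

Run the supposed algorithm three times, within its time bound. Accept if some run returns a feasible solution of cost at most $(1-\delta)(1+\theta)\Psi(m,n)$. By Proposition 2, a satisfiable formula is accepted with probability at least $7/8-o(1)$, and an unsatisfiable one with probability $o(1)$. This contradicts (H). $\square$

### 4.4 Limits of tighter relaxations

The same tests show that, in the worst case, the spike inequalities are asymptotically as strong as the exact convex hulls. No complexity assumption is needed.

**Theorem 4** *Fix a rational $\alpha>0$ and let $m=\lceil n^\alpha\rceil$. As $n\to\infty$, the supremum of $v^*/v^H$ over instances satisfying (a)–(c) with $v^*>0$ is $(1+o(1))\Psi(m,n)$.*

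*Proof:* For any $v>v^H$, a point in the intersection of the hulls is admissible by Lemma 1. Proposition 1 then gives $v^*\le(1+O(\theta)+o(1))\Psi(m,n)\,v$.

For the lower bound, take $M=\lfloor n^{\alpha/((1+\theta)\bar\alpha)}\rfloor$ and give each position one label. Let $B=2/\eta$ and $|Q|=\lceil2\eta^{-2}\ln M\rceil$, and let every $P_k$ be uniform. Choose all answers independently and uniformly. By Hoeffding's inequality, a label has agreement at least $\eta$ with a fixed $G$ with probability at most $1/M$. So the system is sound except with probability at most $B^{|Q|}/\lceil M^\theta\rceil!=o(1)$. Proposition 2 gives $v^*\ge(1-16\theta)\Psi(m,n)$ with probability $1-o(1)$.

In a test at scale $t$, the number of positions in $T$ with a given answer is binomial with mean $tM/B\ge M^{\theta/2}$. With probability $1-o(1)$, all these numbers are within a factor $1\pm\theta$ of their means.

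Give every label the value $1/((1-\theta)M)$, and call this vector $x$. Fix a test. For each $b\in[B]$, obtain $x^b$ from $x$ by multiplying the coordinates in $T$ with answer $b$ by $B$, and setting the other coordinates in $T$ to zero. Each $x^b$ passes the test, and

$$\|x^b\|\le\frac{1+(1+\theta)t}{1-\theta}\le1+2\theta.$$

Since $x=\frac1B\sum_bx^b$ for every test, we have $v^H\le1+2\theta$. Letting $\theta\to0$ completes the proof. $\square$

### 4.5 First-order stochastic dominance

Let $\tilde a$ be a nonnegative random vector and $\tilde y$ a nonnegative benchmark, given jointly by $N$ rational scenarios, and let $c>0$. The covering problem with a first-order dominance constraint [7, 16] is

$$\min_{x\in\mathbb R^n_+}\big\{c^\top x:\ \mathbb P\{\tilde a^\top x\ge y\}\ge\mathbb P\{\tilde y\ge y\}\quad\forall y\in\mathbb R\big\}.\tag{11}$$

**Theorem 5** *Fix $\delta>0$. For large $N$, feasible instances of (11) have a randomized polynomial time approximation algorithm with ratio $(\frac12+\delta)\ln^2N$. Under (H), they have none with ratio $(\frac12-\delta)\ln^2N$, even for equiprobable scenarios.*

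*Proof:* It suffices to impose the inequality in (11) at the values taken by $\tilde y$. This gives an instance of (1) with at most $N$ constraints and $N^2$ scenarios in total, so Theorem 1 proves the first claim.

For the second claim, take the $m$ tests used in the proof of Theorem 3, with $\alpha=1$. Write test $r$ as $\max_{b\in[B]}(a^{r,b})^\top x\ge1$, where all coefficients lie in $[0,M]$. Let $R=M^2$, and create $N=mB$ equiprobable scenarios $(r,b)$ with

$$\tilde a=R^{2r}\Big(a^{r,b}+\frac{\mathbf e}R\Big),\qquad\tilde y=\begin{cases}R^{2r}&\text{if }b=1,\\R^{2r-2}&\text{otherwise.}\end{cases}$$

These numbers have polynomial encoding length. For $r\in[m]$, exactly $(m-r)B+1$ scenarios have $\tilde y\ge R^{2r}$.

Suppose that $x$ passes all tests and $\|x\|\ge1$. Every scenario of group $r$ then has $\tilde a^\top x\ge R^{2r-1}$, and at least one has $\tilde a^\top x\ge R^{2r}$. So $x$ is feasible to (11). This applies to the solution of cost $1+\theta$ in Proposition 2(i).

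Conversely, let $x$ be feasible to (11) with $\|x\|\le\Gamma$. In the groups below $r$ we have $\tilde a^\top x\le R^{2r-2}(M+1)\Gamma<R^{2r}$, and the groups above $r$ contain only $(m-r)B$ scenarios. Thus some scenario of group $r$ reaches $R^{2r}$, which gives $(a^{r,b})^\top x\ge1-\Gamma/R$. So $x/(1-\Gamma/R)$ passes all tests, and the gap in Proposition 2 is preserved up to a factor $1-o(1)$.

Finally, $B=(\ln M)^{O(1)}$ gives $\Psi(m,n)=(\frac12+o(1))\ln^2N$. The argument of Theorem 3 now applies. $\square$

## 5 Some open questions

Our bounds match when $m$ is a fixed power of $n$. For much smaller $m$, the additive term in Theorem 1 can dominate, and we make no claim about its constant. The reduction is randomized and slightly superpolynomial, because a question consists of $\Theta(\log\log\ell)$ proof locations. We do not know whether Theorem 3 holds under $\mathrm P\ne\mathrm{NP}$ alone. The lower bound in Theorem 5 uses benchmark values spread over an exponential range, and the exact threshold for a polynomial range is not settled here. Finally, buying a spike can raise a variable far above its value in an optimal solution, so problems with upper bounds on the variables need a different method.
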